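# The price of ignoring the dictionary in generalized semi-Markov big data regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic signal $S=\sum_j\beta_ju_j$ from a Sobolev ball of order $k$ is observed at high frequency in generalized semi-Markov noise. Barbu, Beltaief and Pergamenshchikov estimate $\beta$ by first estimating $S$ and then expanding the estimate in the dictionary $(u_j)$, which they take to be orthonormal. We ask what such a two-step method must lose when the dictionary is only a Riesz basis with condition number at most $\kappa$. The loss is the worst ratio, over these dictionaries, of the robust risk to the minimax risk.

We find the exact asymptotics of the smallest possible ratio, for fixed and for growing $\kappa$. Its order is $\min(\kappa^{2k+1},\upsilon_T)^{1/(4k+1)}$, where $\upsilon_T$ is the observation time divided by the maximal noise intensity. It is attained by a Pinsker filter tuned to $\kappa$ and to the ball. For fixed $\kappa$, every estimator that attains Pinsker's constant loses a factor of at least $1+(\kappa-1)/(2k+1)$. In contrast, a model selection procedure that uses the dictionary is efficient without knowing the ball, if the jump sizes are orthogonal of order four and $\kappa\ln^4\upsilon_T=o(\upsilon_T^{1/(2k+1)})$. We assume that the maximal intensity is known, that the noise class contains the Brownian motion of this intensity, and that the sampling frequency grows faster than $\sqrt{\upsilon_T}$.

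**Keywords:** semi-Markov regression, Riesz basis, robust risk, Pinsker constant, bias–variance trade-off, model selection.

## 1 Introduction

### 1.1 Motivations

Consider the regression model
$$dy_t=S(t)\,dt+d\xi_t,\qquad S=\sum_{j=1}^q\beta_ju_j,\qquad 0\le t\le T, \tag{1}$$
observed at the times $t_l=l/p$, $0\le l\le n=pT$. Here $T$ and $p$ are integers, the $u_j$ are known linearly independent 1-periodic functions, and $q$ may exceed $n$ or be infinite.

Barbu, Beltaief and Pergamenshchikov (2022), cited below as BBP, study this model with generalized semi-Markov noise. Following Konev and Pergamenshchikov (2012, 2015) and Barbu et al. (2019), they estimate $S$ by model selection in the trigonometric basis. They then take the coefficients of the estimate as the estimator of $\beta$. Their efficiency theorem for $\beta$ concerns orthonormal dictionaries, and they refer to Gram–Schmidt orthogonalization for the general case.

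Orthogonalization preserves the signal, but it changes the coefficients. The squared error of the original coefficients is another quadratic form in $\hat S-S$, which need not be diagonal in the trigonometric basis. The two-step method remains attractive, since one estimate of $S$ serves every dictionary. This raises the question of the present paper: *how close to efficiency can one estimate of $S$ be for all dictionaries with a given condition number?*

Estimation under an incompletely specified quadratic loss was studied in finite dimension by Brown (1975). In nonparametric models, one estimator can be sharply minimax for a function and its derivatives (Efromovich 1998). In a vector-valued sequence model, one estimator can be sharply minimax for all losses that mix the components (Matsuda 2022). Neither family of losses mixes frequencies.

On the negative side, Bickel and Ritov (2003) show that a rate-optimal estimator cannot be efficient for all bounded linear functionals. Cai, Low and Zhao (2007) find a logarithmic conflict between global and pointwise losses. Derumigny and Schmidt-Hieber (2023) obtain the order of the trade-off between integrated squared bias and integrated variance. To our knowledge, neither the order nor the constant in the question above was known.

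For a single known loss, the linear minimax problem on an ellipsoid and its Bayesian dual are classical (Läuter 1975; Pilz 1986). Linear estimators are asymptotically minimax in the diagonal case (Pinsker 1980). For general matrices they are minimax up to logarithmic or constant factors (Juditsky and Nemirovski 2018; Pathak, Wainwright and Xiao 2024).

### 1.2 Methods

Two kinds of dictionaries work against an estimator of $S$. One stretches a single direction, namely that of the bias of the estimator. This multiplies the squared bias by $\kappa$ and hardly changes the minimax risk. The other stretches high frequencies as the Sobolev norm does. This inflates the variance and changes the minimax risk only by a constant factor.

Heuristically, a filter that is $\ell$ times longer than Pinsker's pays $\kappa\ell^{-2k}$ against the first kind and $\ell^{2k+1}$ against the second. Balancing these gives the exponent $(2k+1)/(4k+1)$.

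To treat all estimators, we integrate the Cramér–Rao inequality against a prior, keeping bias and variance separate. This combines the van Trees method (Gill and Levit 1995) with the approach of Low (1995) to bias–variance trade-offs. Testing an estimator in the direction of its own bias is also the mechanism behind the result of Bickel and Ritov. The exact constants come from a minimax problem that combines the two kinds of dictionaries.

### 1.3 Main contributions of this paper

Write $\Pi_T(\kappa)$ for the smallest worst-case ratio to the minimax risk, defined in (4). Under the conditions of Section 2 we prove the following.

* For fixed $\kappa$, $\Pi_T(\kappa)$ converges to an explicit constant $P_k(\kappa)\ge\kappa^{1/(2k+1)}$ (Theorem 3). So no two-step estimator is efficient for all dictionaries once $\kappa>1$.
* Estimators that are efficient for orthonormal dictionaries lose at least $1+(\kappa-1)/(2k+1)$, and this bound is sharp (Theorem 4).
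* For $\kappa\to\infty$ we give $\Pi_T(\kappa)$ in closed form (Theorem 5). It grows like $\kappa^{(2k+1)/(4k+1)}$ and saturates at the order $\upsilon_T^{1/(4k+1)}$.
* If the dictionary is used, nothing is lost, even when the smoothness is unknown. This needs fourth-order orthogonality of the jumps and $\kappa\ln^4\upsilon_T=o(\upsilon_T^{1/(2k+1)})$ (Theorems 1 and 2).

The filters attaining $\Pi_T(\kappa)$ depend on the order and radius of the ball. The lower bounds hold even when these are known.

### 1.4 Organization of the paper

Section 2 lists the conditions, Section 3 defines the risks, and Section 4 introduces the estimators. The results are stated in Section 5. Section 6 contains moment bounds for the noise, and Section 7 contains the proofs. Three auxiliary lemmas are proved in the Appendix.

## 2 Main conditions

The noise is
$$\xi_t=\varrho_1w_t+\varrho_2L_t+\varrho_3z_t,\qquad z_t=\sum_{i\ge1}\zeta_i\mathbf 1_{\{\mathbf t_i\le t\}} .$$
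Here $w$ is a standard Brownian motion and $L$ is a centered Lévy process with $\mathbf EL_1^2=1$. The $\mathbf t_i$ are the epochs of a renewal process with mean waiting time $\bar\tau<\infty$. The four objects $w$, $L$, $(\mathbf t_i)$ and $(\zeta_i)$ are independent. The following conditions on the jump sizes are taken from BBP, slightly regrouped.

**C₁)** $\mathbf E\zeta_i=0$ and $\mathbf E\zeta_i^2=1$.

**C₂)** $\mathbf E\zeta_i\zeta_j=0$ for $i\ne j$.

**C₃)** $\mathbf E\zeta_i^4\le \mathbf c_4$, and $\mathbf E\zeta_i\zeta_j\zeta_l\zeta_m=0$ whenever one index differs from the other three.

For a noise law $Q$ put $\sigma_Q=\varrho_1^2+\varrho_2^2+\varrho_3^2/\bar\tau$. Let $\varsigma^*=\varsigma^*(T)$ be known. Let $\mathcal Q_T$ be any family of such laws with $\sigma_Q\le\varsigma^*$ that contains the law $Q_0$ of $\sqrt{\varsigma^*}\,w$. Set
$$\upsilon_T=T/\varsigma^*,\qquad \varepsilon^2=1/\upsilon_T .$$

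**H₁)** The renewal measure has a density $\rho$ with $\bar\tau\rho\le1+\chi$, where $\chi$ is a bounded nonincreasing function tending to zero.

**H₂)** $\upsilon_T\to\infty$ and $p^2/\upsilon_T\to\infty$ as $T\to\infty$.

The constant $\mathbf c_4$ and the function $\chi$ are the same for all $Q$ and $T$.

**Remark 1.** By the key renewal theorem, H₁ holds for any fixed waiting time law with finite mean and a directly Riemann integrable density. This covers the Poisson, gamma and truncated fractional Poisson examples of BBP. Their assumptions on $p$ and $\varsigma^*$ imply H₂.

## 3 Dictionaries and risks

Let $\phi_1=1$, $\phi_{2j}=\sqrt2\cos(2\pi jt)$ and $\phi_{2j+1}=\sqrt2\sin(2\pi jt)$. We identify $S$ with its sequence $\theta\in\ell_2$ of Fourier coefficients. Finite vectors and matrices are padded with zeros, a prime denotes transposition, and symmetric operators are ordered as quadratic forms.

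For an integer $k\ge1$ and $r>0$ the Sobolev ball is
$$W=\{\theta:\theta'A\theta\le r\},\qquad A=\mathrm{diag}(a_j),\qquad a_j=\sum_{i=0}^k(2\pi[j/2])^{2i}.$$
Throughout we use the notation
$$s=2k+1,\quad \iota_k=\frac{(k+1)s}{k},\quad m_0=\Big(\frac{\varepsilon^2}{\pi\iota_kr}\Big)^{k/s},\quad R_T=srm_0^2,\quad N_T=\frac{R_T}{\varepsilon^2}. \tag{2}$$
Thus $R_T=l_*\upsilon_T^{-2k/s}$ is Pinsker's risk, where $l_*=(sr)^{1/s}\big(k/((k+1)\pi)\big)^{2k/s}$. The number $N_T=l_*\upsilon_T^{1/s}$ is the effective dimension.

Let $q=\infty$ and let $(u_j)$ be a Riesz basis of $L_2[0,1]$. This means that the map $U:\beta\mapsto\theta$ is bounded and invertible. The condition number of the dictionary is that of its Gram matrix $U'U$. An estimator $\hat S$ gives $\hat\beta=U^{-1}\hat\theta$, and
$$|\hat\beta-\beta|^2=|\hat\theta-\theta|_G^2,\qquad |x|_G^2=x'Gx,\qquad G=(UU')^{-1}.$$
Up to a scalar factor, which cancels in all ratios below, the dictionaries with condition number at most $\kappa$ give exactly the operators in
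$$\mathcal G_\kappa=\{G: I\le G\le\kappa I\}.$$
We put $\mathcal G_\infty=\bigcup_{\kappa<\infty}\mathcal G_\kappa$.

The robust risk and the minimax risk are
$$\mathcal R_T(\hat S,G)=\sup_{S\in W}\sup_{Q\in\mathcal Q_T}\mathbf E_{Q,S}|\hat\theta-\theta|_G^2,\qquad \mathcal R_T^*(G)=\inf_{\hat S}\mathcal R_T(\hat S,G), \tag{3}$$
where $\hat S$ is any measurable function of the observations. The *price of ignoring the dictionary* is
$$\Pi_T(\hat S,\kappa)=\sup_{G\in\mathcal G_\kappa}\frac{\mathcal R_T(\hat S,G)}{\mathcal R_T^*(G)},\qquad \Pi_T(\kappa)=\inf_{\hat S}\Pi_T(\hat S,\kappa). \tag{4}$$
The estimator in (3) may depend on $G$. The estimator in (4) may depend on $\kappa$, but not on $G$.

## 4 Filters and model selection

Put $d=p-1$. For $j\le d$ let $\psi_j(t)=\phi_j(t_l)$ on $(t_{l-1},t_l]$. These functions are 1-periodic and orthonormal in $L_2[0,1]$. With $\psi=(\psi_1,\dots,\psi_d)'$ define
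$$X_i=\int_{i-1}^i\psi\,dy,\qquad Y=\frac1T\sum_{i=1}^TX_i,\qquad \bar\theta=\int_0^1\psi S\,dt .$$
The vectors $X_i$ are computable from the observations and have mean $\bar\theta$.

The Pinsker filters are
$$\hat S_m=\sum_{j\le d}\lambda_j(m)Y_j\phi_j,\qquad \lambda_j(m)=(1-m\sqrt{a_j})_+,\qquad m>0 .$$
Pinsker's estimator is $\hat S_{m_1}$, where $m_1$ minimizes
$$f_T(m)=rm^2+\varepsilon^2\sum_{j\le d}\lambda_j^2(m).$$

For a given dictionary we need matrix filters. For a finite matrix $V\ge0$ set
$$F_V=V(V+\varepsilon^2I)^{-1},\qquad\Sigma(V)=\varepsilon^2F_V .$$
The map $\Sigma$ is monotone, and $0\le\Sigma(V)\le\varepsilon^2I$. Define
$$\mathcal L_T(G)=\max\{\operatorname{tr}G\Sigma(V):\ V\ge0\text{ of size }d\times d,\ \operatorname{tr}AV\le r\}. \tag{5}$$
Let $F_{k,r}=F_{V^*}$ for a maximizer $V^*$. This matrix has norm at most one.

To select from a finite set $\mathcal F$ of $d\times d$ matrices, we use least squares cross-validation across periods. For $0<\delta\le1/4$ let $\hat F$ minimize over $\mathcal F$ the cost
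$$\mathrm{CV}(F)=|FY|_G^2-\frac2{T(T-1)}\sum_{i\ne l}X_i'GFX_l+\delta\varepsilon^2\operatorname{tr}F'GF. \tag{6}$$
The estimator $\hat S^*$ has coefficients $\hat FY$ for the choice
$$\delta=1/\ln\upsilon_T,\qquad \mathcal F=\{F_{k',r'}:\ 1\le k'\le1/\delta,\ r'\in(1+\delta)^{\mathbb Z}\cap[\delta,1/\delta]\}. \tag{7}$$
It depends on $G$, but not on $k$ or $r$. Note that $\operatorname{card}\mathcal F=O(\ln^3\upsilon_T)$.

## 5 Main results

All limits are taken as $T\to\infty$ with $k$ and $r$ fixed.

### 5.1 Oracle inequality

**Theorem 1.** *Assume C₁–C₃ and H₁, and let the matrices in $\mathcal F$ have norm at most one. For $T\ge2$, $\kappa<\infty$, $G\in\mathcal G_\kappa$, $Q\in\mathcal Q_T$ and $S\in L_2[0,1]$,*
$$\mathbf E|\hat FY-\bar\theta|_G^2\le\frac1{1-2\delta}\min_{F\in\mathcal F}\Big(\mathbf E|FY-\bar\theta|_G^2+\delta\varepsilon^2\operatorname{tr}F'GF\Big)+\frac{C\kappa\varepsilon^2\operatorname{card}\mathcal F}{\delta},$$
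*where $C$ depends only on $\mathbf c_4$ and $\chi(0)$.*

### 5.2 Robust efficiency for a given dictionary

**Theorem 2.** *Assume C₁, C₂, H₁ and H₂.*

(i) *If $\kappa_T=o(N_T)$, then $\mathcal R_T^*(G)/\mathcal L_T(G)\to1$ uniformly in $G\in\mathcal G_{\kappa_T}$.*

(ii) *If moreover C₃ holds and $\kappa_T\ln^4\upsilon_T=o(N_T)$, then $\mathcal R_T(\hat S^*,G)/\mathcal R_T^*(G)\to1$ uniformly in $G\in\mathcal G_{\kappa_T}$.*

### 5.3 The price of ignoring the dictionary

In this subsection we assume C₁, C₂, H₁ and H₂. For $1\le\kappa<\infty$ define
$$P_k(\kappa)=\min_{x>0}\ \sup_{\alpha>0}\ \sup_{h}\ \frac{\kappa x^2+\iota_k\int_0^\infty h^2(t)(1-xt^k)_+^2\,dt}{\alpha^2+\iota_k\int_0^\infty(h(t)-\alpha t^k)_+^2\,dt}, \tag{8}$$
where $h$ ranges over the measurable functions with values in $[1,\sqrt\kappa]$. Let $x_\kappa$ be a minimizer. The proof shows that one exists, and that the supremum over $h$ is the root of a scalar equation.

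**Theorem 3.** *Let $1\le\kappa<\infty$ be fixed.*

(i) *We have*
$$\lim\Pi_T(\kappa)=\lim\Pi_T(\hat S_{x_\kappa m_0},\kappa)=P_k(\kappa)\ge\kappa^{1/(2k+1)}.$$

(ii) *For every sequence of estimators $\hat S_T$ there is one $G\in\mathcal G_\kappa$, independent of $T$, such that*
$$\limsup\frac{\mathcal R_T(\hat S_T,G)}{\mathcal R_T^*(G)}\ge P_k(\kappa).$$

The next theorem applies to every procedure with the efficiency property sought in BBP.

**Theorem 4.** *Let $1\le\kappa<\infty$ be fixed. If $\mathcal R_T(\hat S_T,I)/R_T\to1$, then*
$$\liminf\Pi_T(\hat S_T,\kappa)\ge1+\frac{\kappa-1}{2k+1}.$$
*For Pinsker's estimator, the limit exists and equals the right-hand side.*

Now let $\kappa=\kappa_T\to\infty$, the value $+\infty$ being allowed. Put $\nu=\kappa/N_T$. Let $\gamma$ be the positive root of
$$s\gamma^{s}+2k\nu\gamma^{2k}=1, \tag{9}$$
with $\gamma=0$ if $\kappa=\infty$. Define
$$c_k=\frac{2k(k+1)}{(3k+1)(4k+1)},\qquad\omega=\frac1{N_T}+\frac\gamma\kappa,\qquad M_T=\Big(\frac{c_k}{1-\gamma^s}\Big)^{\frac{2k}{4k+1}}(s\omega)^{-\frac{2k+1}{4k+1}} .$$

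**Theorem 5.** *If $\kappa_T\to\infty$, then*
$$\Pi_T(\kappa_T)\sim\Pi_T(\hat S_m,\kappa_T)\sim M_T,\qquad\text{where } m^2=M_T\,\omega R_T/r .$$

**Corollary 1.** *For every sequence $\kappa_T\in[1,\infty]$,*
$$\Pi_T(\kappa_T)\asymp\min(\kappa_T^{2k+1},\upsilon_T)^{1/(4k+1)}.$$
*If $\kappa_T\to\infty$ and $\kappa_T=o(N_T)$, then*
$$\Pi_T(\kappa_T)\sim\Big(\frac{k+1}{(3k+1)(4k+1)}\Big)^{\frac{2k}{4k+1}}\kappa_T^{\frac{2k+1}{4k+1}},$$
*and $P_k(\kappa)$ has the same asymptotics as $\kappa\to\infty$. If $\kappa_T/N_T\to\infty$, in particular if all Riesz bases are allowed, then*
$$\Pi_T(\kappa_T)\sim\Big(\frac{2k^2}{\pi(2k+1)(3k+1)(4k+1)}\Big)^{\frac{2k}{4k+1}}(r\upsilon_T)^{\frac1{4k+1}} .$$

**Remark 2.** In the last regime the optimal filter has of order $\upsilon_T^{2/(4k+1)}$ nonzero weights. This is the bandwidth of minimax signal detection (Ingster 1993), and it is much larger than the estimation bandwidth $\upsilon_T^{1/(2k+1)}$.

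**Remark 3.** The lower bounds in Theorems 3(i), 4 and 5 persist for dictionaries with $\|u_j\|=1$ and $u_j=\phi_j$ for $j>d$. Indeed, the proofs use operators $G_d\oplus cI$, where $G_d$ is $d\times d$ and $c\in[1,\kappa]$ is arbitrary. Take $1/c=d^{-1}\operatorname{tr}G_d^{-1}$, and choose an orthonormal basis $(o_j)$ of $\mathbb R^d$ in which $G_d^{-1}$ has constant diagonal. Then set $u_j=\sqrt c\,G_d^{-1/2}o_j$ for $j\le d$. The unfavourable signals lie in the span of $u_1,\dots,u_d$, so an infinite $q$ plays no role in the phenomenon.

## 6 Moment bounds for the generalized semi-Markov noise

Write $Z_i=X_i-\bar\theta=\int_{i-1}^i\psi\,d\xi$ and $e=Y-\bar\theta$. Let $\|\cdot\|_2$ denote the Hilbert–Schmidt norm.

**Lemma 1.** *Under C₁, C₂ and H₁, we have $\mathbf Ee=0$ and $\mathbf Eee'\le(1+\bar\chi_T)\varepsilon^2I$, where $\bar\chi_T=T^{-1}\sum_{i=0}^{T-1}\chi(i)\to0$.*

*Proof.* Conditioning on the renewal epochs gives, for deterministic $f$,
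$$\mathbf E\Big(\int_0^Tf\,d\xi\Big)^2=\int_0^Tf^2(t)\big(\varrho_1^2+\varrho_2^2+\varrho_3^2\rho(t)\big)\,dt. \tag{10}$$
Take $f=x'\psi$. The integral of $f^2$ over each period is $|x|^2$, and on $[i,i+1]$ the weight is at most $\varsigma^*(1+\chi(i))$. ∎

**Lemma 2.** *Assume C₁–C₃ and H₁. For a $d\times d$ matrix $B$ put*
$$\mathcal U(B)=\frac1{T(T-1)}\sum_{i\ne l}Z_i'BZ_l .$$
*Then $\mathbf E\,\mathcal U(B)=0$ and $\mathbf E\,\mathcal U^2(B)\le C\varepsilon^4\|B\|_2^2$, where $C$ depends only on $\mathbf c_4$ and $\chi(0)$.*

*Proof.* We may take $B$ symmetric. The mean is zero because the $Z_i$ are uncorrelated. Write $Z_i=Z_i^{(1)}+Z_i^{(2)}$, where $Z_i^{(1)}$ comes from $\varrho_1w+\varrho_2L$ and $Z_i^{(2)}$ from $\varrho_3z$. It suffices to bound the second moment of each of the three resulting sums by $C(\varsigma^*)^2T(T-1)\|B\|_2^2$.

The $Z_i^{(1)}$ are independent and centered, with covariance at most $\varsigma^*I$. This settles the first sum.

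Given $z$, the mixed sum $\sum_i(Z_i^{(1)})'B\sum_{l\ne i}Z_l^{(2)}$ has second moment at most $\varsigma^*\sum_i|B\sum_{l\ne i}Z_l^{(2)}|^2$. Its expectation is bounded as required by (10).

The third sum equals $2\varrho_3^2\sum_{i<l}K(\mathbf t_i,\mathbf t_l)\zeta_i\zeta_l$. Here $K(t,t')=\psi(t)'B\psi(t')$ if $t$ and $t'$ lie in different periods of $[0,T]$, and $K=0$ otherwise. By C₃ the products $\zeta_i\zeta_l$, $i<l$, are orthogonal, and their second moments are at most $\mathbf c_4$. So the second moment of the sum is at most
$$4\mathbf c_4\varrho_3^4\iint_{t<t'}K^2(t,t')\rho(t)\rho(t'-t)\,dt\,dt'\le2\mathbf c_4(1+\chi(0))^2(\varsigma^*)^2\,T(T-1)\|B\|_2^2 .\qquad∎$$

**Remark 4.** Proposition 3 of BBP bounds the covariance of two squared stochastic integrals with orthogonal integrands by $O(T)$. We do not use it, because it fails for Gaussian mixture jumps with a nondegenerate mixing variable $\mathbf s$. In that case the covariance contains a term of order $T^2\operatorname{Var}\mathbf s^2$. The cost (6) avoids the difficulty, since its cross-validation term never contains the square of a jump.

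**Proposition 1.** *Under C₁, C₂, H₁ and H₂,*
$$\mathbf E|FY-\theta|_G^2\le(1+o(1))\big(|\theta-F\theta|_G^2+\varepsilon^2\operatorname{tr}F'GF\big)$$
*uniformly in $\theta\in W$, $Q\in\mathcal Q_T$, $G\in\mathcal G_\infty$ and $d\times d$ matrices $F$.*

*Proof.* The left side equals $|F\bar\theta-\theta|_G^2+\mathbf E|Fe|_G^2$. Lemma 1 bounds the second term. By Lemma 3 and H₂,
$$|F(\bar\theta-\theta)|_G^2\le|\bar\theta-\theta|^2\operatorname{tr}F'GF=o(\varepsilon^2)\operatorname{tr}F'GF .$$
Now use $(a+b)^2\le(1+t)a^2+(1+1/t)b^2$ with $t\to0$ slowly. ∎

The coordinates beyond $d$ contribute at most $r/p^2=o(\varepsilon^2)$ to $|\theta|^2$. Hence Proposition 1 and Lemma 4(i) give, uniformly in $\kappa<\infty$ and $G\in\mathcal G_\kappa$,
$$\mathcal R_T^*(G)\le\sup_{S,Q}\mathbf E|F_{k,r}Y-\theta|_G^2\le(1+o(1))\mathcal L_T(G)+o(\kappa\varepsilon^2). \tag{11}$$

## 7 Proofs

Since $a_j^{1/(2k)}=\pi j+O(1)$, Riemann summation gives the following. For a continuous compactly supported $\varphi$ and $m=xm_0\to0$,
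$$\varepsilon^2\sum_{j\ge1}\varphi(m\sqrt{a_j})=rm_0^2\,\iota_k\,x^{-1/k}\Big(\int_0^\infty\varphi(t^k)\,dt+o(1)\Big). \tag{12}$$
This is uniform over bounded equicontinuous families with a common compact support. Every filter $\hat S_m$ below has $m/\varepsilon\to\infty$, so $\lambda_j(m)=0$ for $j>d$ by H₂.

In particular,
$$f_T(xm_0)/R_T\to f(x)=(x^2+2kx^{-1/k})/s .$$
These functions are convex, and $f$ has its unique minimum $f(1)=1$. Hence $m_1\sim m_0$, and by Lemma 4(ii) we get $\mathcal L_T(I)=f_T(m_1)\sim R_T$.

For $g\in[1,\infty)^d$ we write $D_g=\mathrm{diag}(g)$ and $\mathcal L_T(g)=\mathcal L_T(D_g)$.

### 7.1 Two lower bounds

Call a finite matrix $V\ge0$, of any size, *$\eta$-admissible* if
$$\operatorname{tr}AV\le(1+\eta)r,\qquad A^{1/2}VA^{1/2}\le\eta rI .$$
Call a sequence of matrices *admissible* if this holds with $\eta=\eta_T\to0$.

**Proposition 2.** *There is a function $\Delta(\eta)$, tending to zero as $\eta\to0$, such that the following holds for every $\eta$-admissible $V$.*

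(i) *For every $G\in\mathcal G_\infty$, we have $\mathcal R_T^*(G)\ge(1-\Delta(\eta))\operatorname{tr}G\Sigma(V)$.*

(ii) *Let $V=\mathrm{diag}(v_j)$ and $\mathcal R_T(\hat S,I)<\infty$. Let $b_j(\theta)$ and $\sigma_j^2(\theta)$ be the bias and the variance of $\hat\theta_j$ under $Q_0$. Then there are a prior $\varpi$ on $W$ and numbers $l_j$ such that*
$$\int\sigma_j^2\,d\varpi\ge\varepsilon^2l_j^2,\qquad\int b_j^2\,d\varpi\ge(1-\Delta(\eta))\,v_j(1-l_j)^2 .$$

*Proof.* The bounds are monotone in $V$. After adding a small multiple of $A^{-1}$ and doubling $\eta$, we may assume that $V$ is positive definite, of size $J\times J$. Take $\varpi$ from Lemma 5. Under $Q_0$ and for $\theta\in\mathbb R^J$, the whole path $(y_t)$ forms a Gaussian shift model with Fisher information $\varepsilon^{-2}I$.

Let $\tau$ be a statistic with second moment bounded on $W$, and let $u\in\mathbb R^J$. Put $b(\theta)=\mathbf E_\theta\tau-u'\theta$ and $l=\int\nabla\mathbf E_\theta\tau\,d\varpi$. The Cramér–Rao and Jensen inequalities give
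$$\int\operatorname{Var}_\theta\tau\,d\varpi\ge\varepsilon^2|l|^2 .$$
Integration by parts gives $u-l=\int b\,\nabla\ln\varpi\,d\varpi$. Multiply this by $(u-l)'V$, and apply the Cauchy–Schwarz inequality and Lemma 5. We obtain
$$\int b^2\,d\varpi\ge(1-\Delta(\eta))\,(u-l)'V(u-l).$$

For (ii), take $\tau=\hat\theta_j$, let $u$ be the $j$-th unit vector, and keep only the $j$-th coordinate of $l$.

For (i), note that $\min_l\big(\varepsilon^2|l|^2+(u-l)'V(u-l)\big)=u'\Sigma(V)u$. Apply this to $\tau=\tilde u'\hat\theta$, where $\tilde u$ is a column of $G^{1/2}$ and $u$ consists of its first $J$ coordinates. Then sum over the columns. ∎

For $\kappa<\infty$ put
$$\mathcal B(v,g)=\sum_{j\le d}\min_l\big(\kappa v_j(1-l)^2+\varepsilon^2g_jl^2\big)=\sum_{j\le d}\frac{\kappa v_j\,\varepsilon^2g_j}{\kappa v_j+\varepsilon^2g_j}.$$
This is nondecreasing in each $g_j$. Direct substitution shows that, with $\lambda_j=\lambda_j(m)$,
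$$v_j=\frac{\varepsilon^2g_j\lambda_j}{\kappa m\sqrt{a_j}}\quad\Longrightarrow\quad\mathcal B(v,g)=\kappa m^2\sum_ja_jv_j+\varepsilon^2\sum_jg_j\lambda_j^2. \tag{13}$$
If $g_j\le\kappa$ whenever $\lambda_j>0$, these $v_j$ also satisfy $a_jv_j\le\varepsilon^2/m^2$.

**Proposition 3.** *Let $\kappa=\kappa_T<\infty$ and $g\in[1,\kappa]^d$, and let $\mathrm{diag}(v_1,\dots,v_d)$ be admissible. For every $\hat S$ there is $G\in\mathcal G_\kappa$ such that*
$$\mathcal R_T(\hat S,G)\ge(1-o(1))\,\mathcal B(v,g),\qquad\mathcal R_T^*(G)\le(1+o(1))\big(\mathcal L_T(g)+\kappa\varepsilon^2\big).$$
*The $o(1)$ terms do not depend on $\hat S$.*

*Proof.* If $\mathcal R_T(\hat S,I)=\infty$, take $G=D_g\oplus I$ and use (11). Otherwise Proposition 2(ii) gives a point $\theta\in W$ at which
$$\sum_{j\le d}\big(\kappa b_j^2+g_j\sigma_j^2\big)\ge(1-o(1))\,\mathcal B(v,g).$$
Let $b=(b_j)_{j\le d}$ and $E=\kappa I-D_g$. Let $O$ be the orthogonal projection onto the span of $E^{1/2}b$, and set
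$$G_d=D_g+E^{1/2}OE^{1/2},\qquad G=G_d\oplus I. \tag{14}$$
Then
$$D_g\le G_d\le\kappa I,\qquad b'G_db=\kappa|b|^2,\qquad\operatorname{tr}(G_d-D_g)\le\kappa .$$
By the first two relations, the risk at $\theta$ under $Q_0$ is at least $\sum_{j\le d}(\kappa b_j^2+g_j\sigma_j^2)$. The third relation and $\Sigma(V)\le\varepsilon^2I$ give $\mathcal L_T(G)\le\mathcal L_T(g)+\kappa\varepsilon^2$. Now apply (11). ∎

### 7.2 Proof of Theorem 1

Write
$$\mathrm{Err}(F)=|FY-\bar\theta|_G^2,\qquad b_F=\bar\theta-F\bar\theta,\qquad \mathrm{pen}(F)=\delta\varepsilon^2\operatorname{tr}F'GF .$$
Substitute $X_i=\bar\theta+Z_i$ in (6). Up to a term that does not depend on $F$,
$$\mathrm{CV}(F)=\mathrm{Err}(F)+\mathrm{pen}(F)+\Xi(F),\qquad\Xi(F)=2e'Gb_F-2\,\mathcal U(G_dF),$$
where $G_d$ is the upper left $d\times d$ block of $G$. For fixed $F$ we have $\mathbf E\,\Xi(F)=0$. Since $\|F\|\le1$, Lemmas 1 and 2 give
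$$\mathbf E(e'Gb_F)^2+\mathbf E(b_F'GFe)^2\le C\kappa\varepsilon^2|b_F|_G^2,\qquad \mathbf E\,\mathcal U^2(G_dF)\le C\kappa\varepsilon^4\operatorname{tr}F'GF .$$

We use the inequalities $|x|\le a+x^2/(4a)$ and $|b_F|_G^2\le\mathrm{Err}(F)+2b_F'GFe$. They give random variables $\Xi_1(F),\Xi_2(F)\ge0$ such that
$$|b_F|_G^2\le2\,\mathrm{Err}(F)+\Xi_1(F),\qquad|\Xi(F)|\le\delta|b_F|_G^2+\mathrm{pen}(F)+\Xi_2(F),$$
with $\mathbf E\,\Xi_1(F)\le C\kappa\varepsilon^2$ and $\mathbf E\,\Xi_2(F)\le C\kappa\varepsilon^2/\delta$.

Since $\mathrm{CV}(\hat F)\le\mathrm{CV}(F)$, every $F\in\mathcal F$ satisfies
$$(1-2\delta)\,\mathrm{Err}(\hat F)\le\mathrm{Err}(F)+\mathrm{pen}(F)+\Xi(F)+\sum_{\tilde F\in\mathcal F}\big(\delta\,\Xi_1(\tilde F)+\Xi_2(\tilde F)\big).$$
Taking expectations finishes the proof. ∎

### 7.3 Proof of Theorem 2

(i) We have $\mathcal L_T(G)\ge\mathcal L_T(I)\sim N_T\varepsilon^2$, so the upper bound follows from (11).

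For the lower bound let $V^*$ be a maximizer in (5), and fix $\eta>0$. At most $1/\eta$ eigenvalues of $A^{1/2}V^*A^{1/2}$ exceed $\eta r$. Replacing them by zero gives an $\eta$-admissible $V\le V^*$ with $\operatorname{rank}(V^*-V)\le1/\eta$. The difference
$$\Sigma(V^*)-\Sigma(V)=\varepsilon^4\big((V+\varepsilon^2I)^{-1}-(V^*+\varepsilon^2I)^{-1}\big)$$
also has rank at most $1/\eta$, and it lies between $0$ and $\varepsilon^2I$. By Proposition 2(i),
$$\mathcal R_T^*(G)\ge(1-\Delta(\eta))\big(\mathcal L_T(G)-\kappa_T\varepsilon^2/\eta\big).$$
Let $T\to\infty$ and then $\eta\to0$.

(ii) For large $T$ the set (7) contains $F=F_{k,r'}$ with $r\le r'\le(1+\delta)r$. Since $\Sigma(cV)\le c\,\Sigma(V)$ for $c\ge1$, the value of (5) for the radius $r'$ is at most $(1+\delta)\mathcal L_T(G)$. By Proposition 1 and Lemma 4(i), as in (11), the risk of $FY$ on $W$ is at most $(1+o(1))\mathcal L_T(G)$. By Lemma 4(i) again, $\mathrm{pen}(F)=O(\delta)\mathcal L_T(G)$.

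By Lemma 3, $|\bar\theta-\theta|_G^2=o(R_T)$. The remainder in Theorem 1 is $O(\kappa_T\varepsilon^2\ln^4\upsilon_T)=o(R_T)$. Hence $\mathcal R_T(\hat S^*,G)\le(1+o(1))\mathcal L_T(G)$, and (i) completes the proof. ∎

### 7.4 Proof of Theorem 3

For $g\in[1,\kappa]^d$ put
$$\Gamma(m,g)=\kappa rm^2+\varepsilon^2\sum_{j\le d}g_j\lambda_j^2(m),\qquad P_{k,T}=\min_{m>0}\max_g\frac{\Gamma(m,g)}{\mathcal L_T(g)} .$$

*Step 1: $P_{k,T}\to P_k(\kappa)$.* We have $f_T(m)\le\Gamma(m,g)\le\kappa f_T(m)$ and $\mathcal L_T(I)\le\mathcal L_T(g)\le\kappa\mathcal L_T(I)$. In particular $P_{k,T}\le\kappa$. It follows that the set $\{f_T\le\kappa\min f_T\}$ contains

* every minimizer in the definition of $P_{k,T}$,
* the minimizer of $\Gamma(\cdot,g)$, for each $g$,
* the minimizer $\mu$ in Lemma 4(ii), for each $g$.

For large $T$, convexity places this set inside $m_0\mathcal K$, where $\mathcal K=\{f\le\kappa+1\}$ is a compact interval in $(0,\infty)$. The same comparisons allow us to restrict $x$ and $\alpha$ to $\mathcal K$ in (8).

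For $x,\alpha\in\mathcal K$, the supremum over $h$ in (8) is the unique zero in $c\ge0$ of
$$\Psi(c,x,\alpha)=\kappa x^2-c\alpha^2+\iota_k\int_0^\infty\max_{1\le h\le\sqrt\kappa}\big[h^2(1-xt^k)_+^2-c(h-\alpha t^k)_+^2\big]dt .$$
This function is continuous, positive at $c=0$, and decreasing in $c$ with slope at most $-\alpha^2$. So its zero is continuous in $(x,\alpha)$, and $x_\kappa$ exists.

In the discrete problem put $m=xm_0$, $\mu=\alpha m_0$ and $h=\sqrt{g_j}$. The maximum over $g$ is then the zero of a function $\Psi_T$ in which the integral is replaced by the corresponding sum in (12). We have $\Psi_T\to\Psi$ uniformly on compact sets, so the zeros converge uniformly on $\mathcal K^2$. Therefore
$$P_{k,T}\to P_k(\kappa),\qquad\max_g\Gamma(x_\kappa m_0,g)/\mathcal L_T(g)\to P_k(\kappa).$$
Taking $h=1$ and $\alpha=1$ in (8) gives $P_k(\kappa)\ge\min_x(\kappa x^2+2kx^{-1/k})/s=\kappa^{1/s}$.

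*Step 2: upper bound.* Let $G\in\mathcal G_\kappa$ have diagonal entries $g_j$, and let $m\asymp m_0$. Since $1-\lambda_j(m)\le m\sqrt{a_j}$, Proposition 1 gives $\mathcal R_T(\hat S_m,G)\le(1+o(1))\Gamma(m,g)$. The maximum defining $\mathcal L_T(g)$ is attained at a diagonal matrix, so $\mathcal L_T(G)\ge\mathcal L_T(g)$. By Theorem 2(i),
$$\Pi_T(\hat S_m,\kappa)\le(1+o(1))\max_g\Gamma(m,g)/\mathcal L_T(g). \tag{15}$$
Now take $m=x_\kappa m_0$.

*Step 3: lower bound.* The function $\Gamma$ is convex in $m$ and affine in $g$, and $\mathcal L_T(g)$ is positive and convex in $g$. So their ratio is convex in $m$ and quasi-concave in $g$. By the minimax theorem of Sion (1958) on $m_0\mathcal K\times[1,\kappa]^d$, there is $g$ with
$$\min_m\Gamma(m,g)=P_{k,T}\,\mathcal L_T(g).$$
Let $m$ attain this minimum, and define $v$ by (13). The equation $\partial_m\Gamma=0$ says that $\sum a_jv_j=r$. Also $a_jv_j\le\varepsilon^2/m^2\to0$. So $\mathrm{diag}(v)$ is admissible, and $\mathcal B(v,g)=P_{k,T}\mathcal L_T(g)$. Since $\kappa\varepsilon^2=o(R_T)$, Proposition 3 gives $\Pi_T(\kappa)\ge(1-o(1))P_{k,T}$. This proves (i).

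*Step 4: a single dictionary.* We may assume $\mathcal R_T(\hat S_T,I)<\infty$ for large $T$, since otherwise $G=I$ works. Choose $T_1<T_2<\cdots$ so that $d_i=d(T_i)$ increases and $d_{i-1}=o(N_{T_i})$, with $d_0=0$.

At time $T_i$ repeat Step 3 and the construction (14), using only the coordinates $d_{i-1}<j\le d_i$. This produces a block $G^{(i)}$. The omitted terms of $\mathcal B$ sum to at most $\kappa d_{i-1}\varepsilon^2=o(R_{T_i})$.

Let $G=\bigoplus_iG^{(i)}$. Its upper left $d_i\times d_i$ block is at most $D_g$ plus a nonnegative matrix of trace at most $\kappa(d_{i-1}+1)$. Hence, at $T=T_i$,
$$\mathcal R_T(\hat S_T,G)\ge(1-o(1))P_{k,T}\mathcal L_T(g),\qquad \mathcal R_T^*(G)\le(1+o(1))\mathcal L_T(g).\qquad∎$$

### 7.5 Proof of Theorem 4

Let $\lambda_j=\lambda_j(m_1)$ and $v_j=\varepsilon^2\lambda_j/(m_1\sqrt{a_j})$. The equation $f_T'(m_1)=0$ gives $\sum a_jv_j=r$, so $\mathrm{diag}(v)$ is admissible. Moreover,
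$$\sum v_j(1-\lambda_j)^2=\varepsilon^2\sum\lambda_j(1-\lambda_j)=rm_1^2\sim R_T/s. \tag{16}$$
With the numbers $l_j$ of Proposition 2(ii), efficiency implies
$$(1+o(1))R_T\ge\sum_{j\le d}\big(\varepsilon^2l_j^2+v_j(1-l_j)^2\big)=\mathcal L_T(I)+\sum_{j\le d}(\varepsilon^2+v_j)(l_j-\lambda_j)^2 .$$
Thus $\sum v_j(l_j-\lambda_j)^2=o(R_T)$, and (16) gives $\sum v_j(1-l_j)^2\sim R_T/s$. Consequently, at some $\theta\in W$,
$$\sum_{j\le d}(\kappa b_j^2+\sigma_j^2)\ge(1-o(1))\Big(1+\frac{\kappa-1}s\Big)R_T .$$
The construction (14) with $g_j=1$ gives the lower bound.

For Pinsker's estimator, take $V=\mathrm{diag}(v)$ in (5) and use (16):
$$\mathcal L_T(g)\ge\varepsilon^2\sum g_j\lambda_j\ge\varepsilon^2\sum g_j\lambda_j^2+rm_1^2=\Gamma(m_1,g)-(\kappa-1)rm_1^2 .$$
Since $\mathcal L_T(g)\ge(1-o(1))R_T$, the matching upper bound follows from (15) and (16). ∎

### 7.6 Proof of Theorem 5

Write $M=M_T$, $x=m/m_0=(sM\omega)^{1/2}$, $\lambda_j=\lambda_j(m)$ and $\Lambda=\mathrm{diag}(\lambda_j)$. By (9), $\gamma^s\le1/s$, and $\gamma$ is bounded away from zero when $\nu\le1$. Hence
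$$\omega\asymp1/\min(\kappa,N_T),\qquad M\to\infty,\qquad x\to0 .$$
The definitions give
$$rm^2=M(\varepsilon^2+\gamma R_T/\kappa)\ge M\varepsilon^2,\qquad c_kx^{-s/k}=(1-\gamma^s)M. \tag{17}$$
We have $\iota_k\int_0^1t^{2k}(1-t^k)^2dt=c_k$ and $\iota_k\int_0^1t^{3k}(1-t^k)dt=sc_k/(2k)$. So (12) yields
$$\varepsilon^2\sum a_j\lambda_j^2\sim(1-\gamma^s)Mr,\qquad\varepsilon^2m\sum a_j^{3/2}\lambda_j\sim\frac s{2k}(1-\gamma^s)Mr, \tag{18}$$
$$rm^2+\varepsilon^2\sum\lambda_j^2=O(x^{-1/k}R_T)=o(MR_T). \tag{19}$$

*Lower bound.* We may assume $\kappa<\infty$. Indeed, $\Pi_T(\infty)\ge\Pi_T(N_T^2)$, and the values of $M_T$ for these two choices are asymptotically equivalent.

Put $\alpha=\gamma^{-k}\ge1$ and $\mu=\alpha m_0$. Equation (9) and the identity $\kappa\omega=\nu+\gamma$ give
$$\alpha^2=s\gamma+2k\nu\le s\kappa\omega,\qquad\alpha^2(1-\gamma^s)=2k\kappa\omega .$$
It follows that
$$\mu^2/m^2\le\kappa/M,\qquad r\mu^2(1-\gamma^s)M=\frac{2k}s\,\kappa rm^2. \tag{20}$$

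Define
$$g_j=\max\{1,\min(\kappa,\mu^2a_j)\},\qquad v_j=\frac{\varepsilon^2\mu^2a_j\lambda_j}{\kappa m\sqrt{a_j}} .$$
If $\lambda_j>0$, then $\mu^2a_j\le\kappa$ by (20), so $g_j\ge\mu^2a_j$. By (18) and (20), $\sum a_jv_j\to r$. By (17), $a_jv_j\le r/M$. So $\mathrm{diag}(v)$ is admissible. Apply (13) with the weights $\mu^2a_j$, and use the monotonicity of $\mathcal B$:
$$\mathcal B(v,g)\ge(1-o(1))\Big(1+\frac{2k}s\Big)\kappa rm^2=(1-o(1))\frac{4k+1}s\,M\kappa\omega R_T .$$

On the other hand, $(\sqrt{g_j}-\mu\sqrt{a_j})_+=\lambda_j(\mu)$. So Lemma 4(ii) gives $\mathcal L_T(g)\le f_T(\mu)$. The quantity $\varepsilon^2R_T^{-1}\sum\lambda_j^2(\alpha m_0)$ is monotone in $\alpha$. Therefore it converges to $2k\alpha^{-1/k}/s$ uniformly in $\alpha\ge1$. Since $\kappa\omega$ is bounded away from zero,
$$\mathcal L_T(g)+\kappa\varepsilon^2\le\Big(\frac{\alpha^2+2k\gamma}s+\nu+o(1)\Big)R_T=(1+o(1))\frac{4k+1}s\,\kappa\omega R_T .$$
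Proposition 3 now gives $\Pi_T(\kappa)\ge(1-o(1))M$.

*Upper bound.* Passing to a subsequence, assume that $\gamma\to\gamma_0$. Fix $G=I+H\in\mathcal G_\kappa$. By Proposition 1 we must bound
$$\mathcal E=|b|_G^2+\varepsilon^2\operatorname{tr}G\Lambda^2,\qquad b=\theta-\Lambda\theta .$$
By continuity it suffices to consider finitely supported $\theta\in W$. All estimates below are uniform in $G$ and $\theta$.

We have $|b|^2\le rm^2$ and $b'Ab\le r$. Put
$$V_2=\frac{\varepsilon^2}M\Lambda^2,\qquad V_3=\frac{\varepsilon^2}{rm^2}\,bb',\qquad K=V_2+V_3 .$$
Since $\operatorname{tr}HV_3\le\kappa\varepsilon^2$, (17) gives $b'Hb\le M(\operatorname{tr}HV_3+\gamma R_T)$. This also holds for $\kappa=\infty$, where $\gamma=0$. Together with (19),
$$\mathcal E\le M\big(\gamma R_T+\operatorname{tr}HK+o(R_T)\big). \tag{21}$$
We now build an admissible matrix which shows that the bracket is asymptotically at most $\mathcal R_T^*(G)$.

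Let $t=M^{-1/2}$ and $\tilde K=(1-t)K$. Since $K\le(1+t^2)\varepsilon^2I$, we have $\tilde K\le(1-t/2)\varepsilon^2I$ for large $T$. Set
$$\tilde V=\varepsilon^2\tilde K(\varepsilon^2I-\tilde K)^{-1},\qquad\text{so that}\qquad\Sigma(\tilde V)=\tilde K .$$
We have $K^2\le2V_2^2+2V_3^2\le2\varepsilon^2(t^2V_2+V_3)$. Hence
$$\tilde V\le K+\frac2{t\varepsilon^2}K^2\le(1+4t)V_2+(1+4/t)V_3 .$$
By (17) and (18),
$$\operatorname{tr}AV_2\to(1-\gamma_0^s)r,\qquad A^{1/2}V_2A^{1/2}\le t^4rI,\qquad\operatorname{tr}AV_3\le t^2r .$$

If $\gamma_0=0$, put $V_1=0$. Otherwise put $V_1=\mathrm{diag}\big(\varepsilon^2\lambda_j(\mu)/(\mu\sqrt{a_j})\big)$ with $\mu=\gamma_0^{-k}m_0$. By (12), in both cases,
$$\operatorname{tr}AV_1\to\gamma_0^sr,\qquad\|A^{1/2}V_1A^{1/2}\|\to0,\qquad\operatorname{tr}\Sigma(V_1)=(\gamma_0+o(1))R_T .$$
Thus $V=V_1+\tilde V$ is admissible. Since $\Sigma$ is monotone and $H\ge0$,
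$$\operatorname{tr}G\Sigma(V)\ge\operatorname{tr}\Sigma(V_1)+\operatorname{tr}H\Sigma(\tilde V)=(\gamma_0+o(1))R_T+(1-t)\operatorname{tr}HK .$$
Combine this with Proposition 2(i), with (21), and with $\mathcal R_T^*(G)\ge\mathcal R_T^*(I)\sim R_T$. We obtain $\mathcal E\le(1+o(1))M\,\mathcal R_T^*(G)$. ∎

### 7.7 Proof of Corollary 1

The order follows by passing to subsequences. For bounded $\kappa_T$ use Theorem 3 and the monotonicity of $\Pi_T$. For $\kappa_T\to\infty$ use Theorem 5 and $N_T^s\asymp\upsilon_T$.

If $\nu\to0$, then $\gamma^s\to1/s$ and $\omega\sim\gamma/\kappa$. If $\nu\to\infty$, then $\gamma\to0$ and $\omega\sim1/N_T$. Substitution in $M_T$ gives the two formulas. The asymptotics of $P_k(\kappa)$ follows by letting $\kappa_T$ run slowly enough through any given sequence tending to infinity. ∎

## Appendix

### A.1 Discretization error

**Lemma 3.** *For $\theta\in W$ and $p\ge2$,*
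$$\sum_{j\le d}(\bar\theta_j-\theta_j)^2\le r/p^2,\qquad\sum_{j>d}\theta_j^2\le r/p^2 .$$

*Proof.* The second bound holds because $a_p\ge p^2$.

For the first, let $c_l$ be the complex Fourier coefficients of $S$, so that $\sum(2\pi l)^2|c_l|^2\le r$. The function $\bar S(t)=p\int_{t-1/p}^tS$ has coefficients $c_l\vartheta_l$, where $|\vartheta_l|\le1$ and $|1-\vartheta_l|\le\pi|l|/p$. The $\bar\theta_j$ are discrete Fourier coefficients of $\bar S$ on the grid. So the error at a frequency $|l|<p/2$ is
$$c_l(\vartheta_l-1)+\sum_{i\ne0}c_{l+ip}\vartheta_{l+ip}.$$
The first terms have $\ell_2$-norm at most $\sqrt r/(2p)$. The same bound holds for the second terms, by the Cauchy–Schwarz inequality and $\sum_{i\ne0}(2\pi(l+ip))^{-2}\le1/(4p^2)$. ∎

### A.2 The linear minimax problem

The following facts are classical (Pinsker 1980; Pilz 1986). We include the short proof.

**Lemma 4.** (i) *For $F=F_{k,r}$ and $\theta\in W\cap\mathbb R^d$,*
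$$|\theta-F\theta|_G^2+\varepsilon^2\operatorname{tr}F'GF\le\mathcal L_T(G).$$

(ii) *For $G=D_g$ the maximum in (5) is attained at a diagonal matrix, and*
$$\mathcal L_T(g)=\min_{\mu>0}\Big(r\mu^2+\varepsilon^2\sum_{j\le d}(\sqrt{g_j}-\mu\sqrt{a_j})_+^2\Big).$$

*Proof.* Put $\Phi(F,V)=\operatorname{tr}G\big((I-F)V(I-F)'+\varepsilon^2FF'\big)$. Completing the square gives
$$\min_F\Phi(F,V)=\Phi(F_V,V)=\operatorname{tr}G\Sigma(V).$$

(i) The derivative of $\operatorname{tr}G\Sigma(V)$ at $V^*$ in the direction $V-V^*$ is $\Phi(F_{V^*},V)-\Phi(F_{V^*},V^*)$. It is nonpositive for every feasible $V$. Take $V=\theta\theta'$.

(ii) Take $F=\mathrm{diag}\big((1-\mu\sqrt{a_j/g_j})_+\big)$. For every feasible $V$, the value $\Phi(F,V)$ is at most the expression being minimized. At the minimizing $\mu$, the matrix
$$V=\mathrm{diag}\Big(\frac{\varepsilon^2(\sqrt{g_j}-\mu\sqrt{a_j})_+}{\mu\sqrt{a_j}}\Big)$$
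satisfies $\operatorname{tr}AV=r$ and $F_V=F$, and it gives equality. ∎

### A.3 A prior inside the ellipsoid

**Lemma 5.** *Let $V$ be a positive definite $\eta$-admissible $J\times J$ matrix, with $\eta<1/8$. There is a smooth density $\varpi$, compactly supported in the interior of $W\cap\mathbb R^J$, whose Fisher information matrix satisfies*
$$\mathcal I\le(1-\Delta(\eta))^{-1}V^{-1}.$$
*Here $\Delta(\eta)$ depends only on $\eta$ and tends to zero with $\eta$.*

*Proof.* Put $t=\eta^{1/3}$ and $V_0=(1-2t)V/(1+\eta)$. Let $\varpi_0$ be the density of $\mathcal N(0,V_0)$. Under $\varpi_0$, the variable $\Theta=\theta'A\theta/r$ has mean at most $1-2t$ and variance at most $2\eta$.

Take a smooth function $\varphi$ with values in $[0,1]$ and $|\dot\varphi|\le2/t$. Let it equal one on $(-\infty,1-t]$ and vanish in a neighbourhood of $[1,\infty)$. Set $\varpi=\varpi_0\,\varphi^2(\Theta)/c$, where $c$ is the normalizing constant. By Chebyshev's inequality, $c\ge1-2t$.

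For $u\in\mathbb R^J$,
$$u'\mathcal Iu=\frac1c\int\Big(\varphi(\Theta)\,u'V_0^{-1}\theta-\frac4r\dot\varphi(\Theta)\,u'A\theta\Big)^2\varpi_0\,d\theta\le\frac1c\Big(|V_0^{-1/2}u|+\frac8{tr}|V_0^{1/2}Au|\Big)^2 .$$
Admissibility gives $|V_0^{1/2}Au|\le\eta r|V_0^{-1/2}u|$. Hence
$$\mathcal I\le\frac{(1+8t^2)^2(1+\eta)}{(1-2t)^2}\,V^{-1}.\qquad∎$$
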